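# IMPROVING ON LEAST SQUARES WHEN THE ERRORS ARE ONLY EXCHANGEABLE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The theorem of Gauss and Markov recommends least squares while assuming almost nothing about the form of the error distribution. The theorems which improve on least squares assume much more. Stein [14] proved inadmissibility in three or more dimensions for normal errors, and James and Stein [8] gave an explicit estimator whose gain is large. They also stated, without proof, a result for nonnormal errors with known variances and a known bound on the fourth moments, and asked for explicit estimators that could be recommended in that case.

Brown [5] extended the inadmissibility to a wide class of known distributions, and Shinozaki [13] found explicit improvements for independent symmetric errors in terms of their second and fourth moments. Cellier, Fourdrinier, and Robert [6] showed that when residuals are available, one estimator improves on least squares for all spherically symmetric errors at once. This is the closest predecessor of the present paper. Among independent errors, however, it covers only the normal. Ullah, Srivastava, and Chandra [16] obtained small-error expansions for nonnormal regression, in which the skewness appears. Beran and Dümbgen [2] proved asymptotic optimality under moment conditions. Fathi, Goldstein, Reinert, and Saumard [7] gave risk bounds and dominance theorems under conditions on Stein kernels or zero-bias distributions, for example for log-concave errors. The exact comparisons in these papers require spherical symmetry or quantitative knowledge of the errors.

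We shall show that in a linear model with an intercept and a fixed design, under the conditions on the design given below, no such knowledge is needed. We assume only that the errors are exchangeable and have finite variance. This includes independent errors with any common law of finite variance, however skew, discrete, or heavy-tailed. It also includes a completely randomized experiment with additive treatment effects on an arbitrary finite population, where the randomization is the only source of probability. The estimators depend on the data and the design alone, and all risk bounds hold in finite samples.

Section 2 reduces the problem to random permutations. Section 3 treats designs with equal leverages, $d>50$ slopes, and at least $d$ residual degrees of freedom. There the positive part of the estimator of James and Stein, with its original constant, saves at least
$$\frac{d(d-50)\sigma^4}{\|\theta\|^2+d\sigma^2}$$
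in risk for every exchangeable law, where $\theta$ is the centered mean vector and $\sigma^2$ the error variance. Under the same restriction on $d$, the bound also holds for randomized complete blocks.

In section 4 we prove that, for any design with leverages at most $1/2$, one estimator is strictly better than least squares for all nondegenerate exchangeable laws if and only if $d\ge3$. Such an estimator also exists for every design whose leverages satisfy $\sum h_i(1-h_i)\ge7$, and an example shows that some condition on the design is needed. The gains in that section can be small. In section 5 we recover the whole gain of the normal theory, up to a factor $1-O(d^{-1/2})$ and with exact dominance for large $d$, uniformly over all designs with leverages at most $1/100$, however unbalanced. This uses the solution of the Kadison–Singer problem by Marcus, Spielman, and Srivastava [9]. Section 6 lists some open questions.

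## 2. Formulation of the problem and reduction to random permutations

We observe the $N$-dimensional vector
$$Y=\mu\mathbf 1+\theta+\varepsilon, \tag{1}$$
where $\mathbf 1$ is the vector of ones, $\mu$ is unknown, and $\theta$ is an unknown point of a given $d$-dimensional subspace $V$ orthogonal to $\mathbf 1$. The law of $\varepsilon$ is unknown. It is invariant under permutation of the coordinates and has finite second moments. Put
$$\sigma^2=\tfrac12E(\varepsilon_1-\varepsilon_2)^2,$$
which is the variance when the errors are independent.

Let $H$ be the orthogonal projection on $V$, and $P$ the projection on the orthogonal complement of $V$ and $\mathbf 1$. Write $M=N-1$ and $m=M-d$. The *leverages* are $h_i=1-P_{ii}=H_{ii}+1/N$, and their sum is $d+1$. The least squares estimator of $\theta$ and the residual sum of squares are
$$X=HY,\qquad S=\|PY\|^2 .$$
The risk of an estimator $\delta$ is $R(\delta)=E\|\delta-\theta\|^2$. Throughout,
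$$U=H\varepsilon,\quad t=\|\theta\|,\quad r=\|U\|,\quad z=\theta'U,\quad \Delta=\|\delta-\theta\|^2-\|X-\theta\|^2 .$$

Our estimators are unchanged when a constant is added to all observations, and they are equivariant under change of scale. We may therefore center $\varepsilon$ and condition on its unordered values. This gives the *permutation model*, in which $\varepsilon$ is a uniformly random permutation of a fixed vector with sum zero. Define $s$ by $\|\varepsilon\|^2=Ms^2$. In the original model $Es^2=\sigma^2$, and (3) below gives $R(X)=d\sigma^2$. When $s=0$ all our estimators equal $X$.

Suppose we prove $E\Delta\le-Ks^4/(t^2+Ls^2)$ in every permutation model with $s>0$, where $K\ge0$ and $L>0$. Since $x^2/(t^2+Lx)$ is convex in $x$, Jensen's inequality then gives
$$R(\delta)\le d\sigma^2-\frac{K\sigma^4}{\|\theta\|^2+L\sigma^2} \tag{2}$$
for every exchangeable law with $\sigma>0$. All four theorems will be proved in this way.

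The following formulas are classical. The coefficients are the generalized $k$-statistics of Tukey [15], and their connection with the leverages appears in Box and Watson [4].

LEMMA 2.1. *In the permutation model with $N\ge4$, there are numbers $\kappa,k_3,k_4$ such that, for all $v\perp\mathbf 1$ and all symmetric $A,B$ with $A\mathbf 1=B\mathbf 1=0$,*
$$Ev'\varepsilon=0,\qquad E\varepsilon'A\varepsilon=s^2\operatorname{tr}A,\qquad E(v'\varepsilon)(\varepsilon'A\varepsilon)=k_3\sum v_iA_{ii}, \tag{3}$$
$$E(\varepsilon'A\varepsilon)(\varepsilon'B\varepsilon)=\kappa(\operatorname{tr}A\operatorname{tr}B+2\operatorname{tr}AB)+k_4\sum A_{ii}B_{ii}. \tag{4}$$
*They satisfy*
$$0\le\kappa\le\frac{M(N-2)}{N(N-3)}s^4,\qquad N\kappa+k_4=N\Big(s^4-\frac{2\kappa}M\Big). \tag{5}$$

PROOF. The array $E\varepsilon_i\varepsilon_j\varepsilon_k\varepsilon_l$ depends only on which indices coincide. It is thus a linear combination, over partitions of the four positions, of the indicators that the indices agree within each block. By symmetry the three pairings have one coefficient $\kappa$. A partition with a block of size one contributes nothing when summed against $A_{ij}B_{kl}$. This proves (4), and (3) follows in the same way.

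Taking $A=B=I-\mathbf 1\mathbf 1'/N$ gives the identity in (5). Taking the forms $(\varepsilon_1-\varepsilon_2)^2$ and $(\varepsilon_3-\varepsilon_4)^2$ gives
$$\kappa=\tfrac14E(\varepsilon_1-\varepsilon_2)^2(\varepsilon_3-\varepsilon_4)^2=E\varepsilon_1^2\varepsilon_2^2-2E\varepsilon_1^2\varepsilon_2\varepsilon_3+E\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4 ,$$
so $\kappa\ge0$. With $p_k=\sum\varepsilon_i^k$, the sums of the last three monomials over distinct indices are $p_2^2-p_4$, $2p_4-p_2^2$, and $3p_2^2-6p_4$. Hence
$$\kappa=\frac{(N^2-3N+3)p_2^2-NMp_4}{NM(N-2)(N-3)},$$
and the upper bound follows from $p_4\ge p_2^2/N$. ∎

From (5) we obtain
$$N\kappa+k_4\ge\frac{N-4}{N-3}Ms^4,\qquad k_4\ge-\frac{2N\kappa}{N-2}\ge-\frac{2Ms^4}{N-3}. \tag{6}$$
If $A$ has constant diagonal, then (3), (4), and (5) give
$$E(v'\varepsilon)(\varepsilon'A\varepsilon)=0,\qquad \operatorname{Var}\varepsilon'A\varepsilon=2\kappa\Big(\operatorname{tr}A^2-\frac{(\operatorname{tr}A)^2}M\Big). \tag{7}$$
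For such a form the skewness drops out, and heavy tails can only reduce the variance.

## 3. The estimator of James and Stein in designs with equal leverages

Equal leverages occur in balanced analysis of variance, in two-level orthogonal arrays, and in trigonometric regression at equally spaced points. Consider the positive part (Baranchik [1]) of the estimator (19) of [8],
$$\delta_1=\Big(1-\frac{cS}{\|X\|^2}\Big)_+X,\qquad c=\frac{d-2}{m+2}.$$

THEOREM 3.1. *Suppose that the leverages are equal and $m\ge d>50$. Then for all $\theta$ and every exchangeable error law with $0<\sigma^2<\infty$,*
$$R(\delta_1)\le d\sigma^2-\frac{d(d-50)\sigma^4}{\|\theta\|^2+d\sigma^2}. \tag{8}$$

If $d-50$ is replaced by $d$, the right side is the risk of the best multiple of $X$ chosen with knowledge of $\|\theta\|/\sigma$.

PROOF. Work in the permutation model with $s=1$. Write $r^2=d+\xi$ and $\nu=E\xi^2$. By (7), $\nu=2\kappa dm/M$. Also $1+c=M/(m+2)$, and $\kappa\le1+2/[N(N-3)]\le1+2/m$. Therefore
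$$S=m-\xi,\qquad Ez=E\xi=Ez\xi=0,\qquad Ez^2=t^2,\qquad (1+c)\nu\le2d. \tag{9}$$
We shall use nothing else about the errors.

Put $b=cS=b_0-c\xi$, where $b_0=cm=d-2-2c$. Since $0<c<1$ and $S\le m+d$, we have $0\le b\le2d$. Put
$$\rho=t^2+d,\qquad D=\|X\|^2=\rho+\omega,\qquad\omega=2z+\xi .$$
Then $E\omega=0$, $E\omega^2\le4\rho$, and $Eb\omega=-c\nu$.

Let $\phi=b/D$ if $D>b$, and $\phi=1$ otherwise, so that $\delta_1=(1-\phi)X$. From $2U'X=D+r^2-t^2$ we find, in both cases,
$$\Delta=-b+\phi(t^2+b-r^2)=-b+\phi t^2-(1+c)\phi(\xi+2). \tag{10}$$

We need three pointwise inequalities:
$$\phi\le\frac b\rho\Big(1-\frac\omega\rho\Big)+\frac{\phi\omega^2}{\rho^2}, \tag{11}$$
$$|\rho\phi-b_0|\le|c\xi+\phi\omega|, \tag{12}$$
$$t^2\phi\omega^2\le(5-c)d\omega^2+9(1-c)t^2\xi^2. \tag{13}$$
When $D>b$, (11) and (12) are equalities. When $D\le b$, we have $1+\omega/\rho\le b/\rho\le2$, which gives (11), and $0\le\rho-b_0\le-c\xi-\omega$, which gives (12).

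For (13), note that $\theta=X-U$, $\phi D\le b$, and $\phi\le1$ imply
$$\phi t^2\le2b+2r^2\le(5-c)d+2(1-c)(\xi-d/2). \tag{14}$$
This proves (13) when $\xi\le d/2$. When $\omega\ge0$, (13) follows from $\phi t^2\le\phi D\le2d$. In the remaining case $\xi>d/2$ and $\omega<0$, so $\omega^2\le4z^2\le4t^2(d+\xi)$. Then (13) follows from (14) and
$$8(\xi-d/2)(\xi+d)=9\xi^2-(\xi-2d)^2 .$$

Taking expectations in (13) gives
$$t^2E\phi\omega^2\le(38-22c)d\rho. \tag{15}$$
Since $\rho E\phi^2\omega^2\le t^2E\phi\omega^2+dE\omega^2$, it follows that $E\phi^2\omega^2\le(42-22c)d$. By (12), (9), and the Schwarz inequality,
$$(1+c)\rho|E\phi\xi|=(1+c)|E(\rho\phi-b_0)\xi|\le2cd+d\sqrt{2(1+c)(42-22c)}\le(2c+10)d. \tag{16}$$

Now drop the nonpositive term $-2(1+c)\phi$ from (10), and use (11), (15), and (16). We obtain
$$\begin{aligned}\rho E\Delta&\le-\rho b_0+t^2\Big(b_0+\frac{c\nu}\rho\Big)+(38-22c)d+(2c+10)d\\&\le-d(d-2-2c)+2cd+(48-20c)d\\&\le-d(d-50).\end{aligned}$$
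The reduction leading to (2) completes the proof. ∎

COROLLARY 3.1. *Consider a complete block design with $d+1>51$ treatments, $n\ge2$ blocks, and additive block and treatment effects. Suppose the joint law of the errors is invariant under separate permutations within the blocks. Let $X$ be the projection of the data on the treatment contrasts, $S$ the residual sum of squares, and $m=(n-1)d$. Then (8) holds, with $\sigma^2$ the average over blocks of half the expected squared difference of two errors in a block, provided $0<\sigma^2<\infty$.*

PROOF. We use the randomization moments of Welch [17]. Conditionally on the unordered errors in each block, the centered block vectors $\varepsilon^1,\dots,\varepsilon^n$ are independent. Each has mean zero and covariance $\|\varepsilon^j\|^2/d$ times the identity on the space of contrasts. Define $s$ by $\sum\|\varepsilon^j\|^2=nds^2$ and take $s=1$. In isometric coordinates $U=n^{-1/2}\sum\varepsilon^j$, so
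$$\xi=\frac2n\sum_{j<k}\langle\varepsilon^j,\varepsilon^k\rangle .$$
The inner products are uncorrelated with each other and with $z$, and their variances are $\|\varepsilon^j\|^2\|\varepsilon^k\|^2/d$. Hence $\nu\le2d(1-1/n)=2dm/(m+d)$, and all of (9) holds. ∎

The estimator $\delta_1$ does need restrictions on both the dimension and the design. Take a balanced one-way layout with four groups, so that $d=3$, and a population consisting of equal values and one outlier. After scaling, $U$ is uniform on the vertices $U_1,\dots,U_4$ of a regular tetrahedron in the unit sphere, and $b=cS$ is a constant in $(0,1/3)$. At $\theta=-2U_1$ the first expression in (10) gives $E\Delta=(2b+7b^2)/19>0$.

Next, take any design with $d\ge3$ and independent, identically distributed bounded errors with third central moment $\mu_3\neq0$. Let $\theta=tv$ with $\|v\|=1$. As $t\to\infty$,
$$E\Delta=-\frac{2c\mu_3}t\sum v_iP_{ii}+O(t^{-2}), \tag{17}$$
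which is the effect of skewness studied in [16]. Unless the diagonal of $P$ is orthogonal to $V$, this is positive for a suitable $v$ and large $t$. In particular $\delta_1$ fails in every unbalanced one-way layout.

## 4. Inadmissibility of least squares for three or more slopes

Formulas (7) and (17) suggest replacing $S$ by a quadratic form in the residuals with constant diagonal. Saunderson, Chandrasekaran, Parrilo, and Willsky [12, theorem 4.2] proved that a nonzero nonnegative form of this kind exists when the leverages are below $1/2$. We need a quantitative version.

LEMMA 4.1. *If all $h_i\le1/2$, there is a symmetric matrix $A$ with*
$$0\le A\le P,\qquad A_{ii}=\tfrac13\quad\text{for all }i, \tag{18}$$
*where the inequalities are in the positive semidefinite order.*

PROOF. The diagonals of the matrices $0\le A\le P$ form a compact convex set. By the separation theorem it suffices to find, for each set $J$ of indices, such a matrix with $A_{ii}\ge1/3$ on $J$ and $A_{ii}\le1/3$ off $J$. Indeed, taking for $J$ the set where the coefficients of a separating functional are positive would then give a contradiction.

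Let $\Pi$ be the projection on the coordinates in $J$, and put
$$C=P\Pi P,\qquad f(x)=\min\Big\{1,\frac1{3(1-x)}\Big\},\qquad A=Pf(C)P ,$$
with $f(1)=1$. Then $0\le A\le P$. The matrix $(I-\Pi)A(I-\Pi)$ has the same nonzero eigenvalues as $f(C)^{1/2}(P-C)f(C)^{1/2}$. These are at most $1/3$, because $(1-x)f(x)\le1/3$. Thus $A_{ii}\le1/3$ off $J$.

The singular value decomposition of $P\Pi$ shows that $\Pi A\Pi=Bf(B)$, where $B=\Pi P\Pi$. On $[0,1]$ we have $xf(x)\ge(4x-1)/3$, since this reduces to $x\le1$ and $(2x-1)^2\ge0$. Hence $A_{ii}\ge(4P_{ii}-1)/3\ge1/3$ on $J$. ∎

Finding $A$ is a semidefinite feasibility problem involving only the design. In a one-way layout with group sizes $n_g\ge2$ and sample variances $s_g^2$, one can take $Y'AY=\frac13\sum n_gs_g^2$.

Let $Q=\|X\|^2+S$ be the total corrected sum of squares, and interpret $0/0$ as $0$.

THEOREM 4.1. *Suppose that all leverages are at most $1/2$. If $d\ge3$, let $A$ satisfy (18) and put*
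$$\delta_2=\Big(1-\frac\lambda N\,\frac{Y'AY}Q\Big)X,\qquad\lambda=\frac{10}{11}(d-1)-\Big(\frac52+\frac3{N-4}\Big)^{1/2}.$$
*Then $\lambda>0$, and for all $\theta$ and every exchangeable error law with $0<\sigma^2<\infty$,*
$$R(\delta_2)\le d\sigma^2-\frac{\lambda^2\sigma^4}{6(\|\theta\|^2+N\sigma^2)}. \tag{19}$$
*If $d\le2$, no estimator has risk below $d\sigma^2$ for all $\theta$ and all these laws.*

PROOF. For standard normal errors and $\mu=0$, the statistic $X$ is sufficient, and it is admissible when $d\le2$ by [14]. This gives the last assertion. Now let $d\ge3$. Then $N\ge2(d+1)\ge8$, and $\lambda\ge20/11-\sqrt{13}/2>0$.

Work in the permutation model, this time with $\|\varepsilon\|=1$, so that $Ms^2=1$. Write $\theta=tv$ with $v$ a unit vector in $V$, and put
$$T=\varepsilon'A\varepsilon=Y'AY,\qquad u=v'\varepsilon,\qquad y=r^2-u^2,\qquad w=\sqrt S .$$
Then $0\le T\le w^2$ and $u^2+y+w^2=1$. Put also
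$$\rho=1+t^2,\qquad p=2t/\rho,\qquad q=(t^2-1)/\rho ,$$
so that $p^2+q^2=1$. The reason for dividing by $Q$ is that it is affine in the errors:
$$Q=\|\theta+\varepsilon\|^2=\rho+2z=\rho(1+pu).$$
With $G=TX/Q$, we have
$$\Delta=-2(\lambda/N)U'G+(\lambda/N)^2\|G\|^2 .$$

We first bound the quadratic term. The squared distance from $\theta$ to the line spanned by $\varepsilon$ is $t^2(1-u^2)$, so $Q\ge t^2S$. If $x=S/Q$, then $\rho x(1-x)\le(1+x)(1-x)\le1$. Thus
$$\frac{t^2S}Q\le1,\qquad\frac{S\|X\|^2}{Q^2}\le\frac1\rho , \tag{20}$$
and consequently
$$\rho E\|G\|^2\le ET=Ns^2/3. \tag{21}$$

For the linear term, (7) gives $ETz=0$. Subtracting $Tz/\rho$ from $U'G=T(r^2+z)/Q$, we get
$$\rho EU'G=\rho E\Big[\frac TQ\Big(r^2-\frac{2z^2}\rho\Big)\Big]=E\Big[T\,\frac{y-qu^2}{1+pu}\Big]. \tag{22}$$
Outcomes with $w=0$ contribute nothing. We claim that for $w>0$,
$$\frac{y-qu^2}{1+pu}\ge\frac{10}{11}y-\frac{u^2}w. \tag{23}$$

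For $u\le0$ this holds because $0<1+pu\le1$ and, by the Schwarz inequality, $1+pu\ge|q|w$. For $u>0$ it is equivalent to
$$wy(10pu-1)\le11u^2(1-qw+pu).$$
Here $1-qw\ge pr$ by the Schwarz inequality, $10pu-1\le p(10u-1)$, and $y=(r-u)(r+u)$. It is therefore enough to show
$$w(r-u)(10u-1)\le11u^2 .$$
This is trivial for $u\le1/10$. For larger $u$, use $w(r-u)\le wr(1-u)\le(1-u)/2$ and
$$22u^2-(1-u)(10u-1)=32u^2-11u+1>0 .$$
This proves (23).

It remains to take expectations. By (4), $ETu^2=(N\kappa+k_4)/3$ for every unit vector $v\in V$. Call this value $\tau s^2$. Summing over an orthonormal basis and using (6), we have
$$ETy=(d-1)\tau s^2,\qquad\tau\ge\frac{N-4}{3(N-3)}\ge\frac4{15}. \tag{24}$$
Since $v_i^2\le H_{ii}\le(N-2)/(2N)$, (6) also gives $\kappa+k_4v_i^2\ge0$. Hence
$$ESu^2=\sum P_{ii}(\kappa+k_4v_i^2)\ge\tfrac12(N\kappa+k_4)=\tfrac32\tau s^2 .$$
From $0\le T\le S\le1$ we get $T/S\le1-S+T$, and so
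$$E\frac{Tu^2}w\le(ETu^2)^{1/2}\big(E(1-S+T)u^2\big)^{1/2}\le\tau s^2\Big(\frac1\tau-\frac12\Big)^{1/2}. \tag{25}$$

Formulas (22) to (25) give $\rho EU'G\ge\lambda\tau s^2\ge4\lambda s^2/15$. Together with (21), this yields
$$\rho E\Delta\le\frac{\lambda^2s^2}N\Big(-\frac8{15}+\frac13\Big)=-\frac{\lambda^2Ms^4}{5N}\le-\frac{\lambda^2s^4}6 .$$
Since $\rho\le t^2+Ns^2$, (19) follows by the reduction of section 2. ∎

The bound on the largest leverage can be removed if enough leverages are away from $0$ and $1$. We then use $S$ itself and do not shrink in the one direction responsible for (17). Let
$$\Omega=\sum h_i(1-h_i).$$
Choose a unit vector $a\in V$ such that $H(P_{11},\dots,P_{NN})'$ is a multiple of $a$, and put $H_1=H-aa'$.

THEOREM 4.2. *For any design with $\Omega\ge7$, put*
$$\delta_3=X-\frac\lambda{2m}\,\frac SQ\,H_1Y,\qquad\lambda=\Omega-\frac{13}2 .$$
*Then for all $\theta$ and every exchangeable error law with $0<\sigma^2<\infty$,*
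$$R(\delta_3)\le d\sigma^2-\frac{\lambda^2\sigma^4}{4(\|\theta\|^2+N\sigma^2)} .$$

PROOF. Again take $\|\varepsilon\|=1$ and $\rho=1+t^2$. Let $G=SH_1Y/Q$ and $z_1=\theta'H_1\varepsilon$. By (3) and the choice of $a$, $ESz_1=0$. Subtracting $Sz_1/\rho$ as in (22), and using $Q\le2\rho$, (20), and $E|zz_1|\le t^2s^2$, we get
$$\rho EU'G=\rho E\Big[\frac SQ\Big(\|H_1\varepsilon\|^2-\frac{2zz_1}\rho\Big)\Big]\ge\tfrac12ES\|H_1\varepsilon\|^2-2s^2 .$$

By (4), $ES\|H_1\varepsilon\|^2=\kappa m(d-1)+k_4\Omega_1$, where
$$\Omega_1=\sum(1-h_i)(h_i-1/N-a_i^2)$$
lies between $\Omega-2$ and $\Omega$. Concavity gives $\Omega\le m(d+1)/N\le N/4$, so $m(d-1)\ge N(\Omega-2)$. By (6),
$$\begin{aligned}ES\|H_1\varepsilon\|^2&\ge(N\kappa+k_4)(\Omega-2)+k_4(\Omega_1-\Omega+2)\\&\ge s^2\Big(\Omega-2-\frac{\Omega+2}{N-3}\Big)\ge s^2\Big(\Omega-\frac52\Big).\end{aligned}$$
Thus $\rho EU'G\ge\lambda s^2/2$, while (20) gives $\rho E\|G\|^2\le ES=ms^2$. Hence
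$$\rho E\Delta\le-\frac{\lambda^2s^2}{4m}\le-\frac{\lambda^2s^4}4,$$
and we conclude as before. ∎

Some condition on the design is necessary, however large $d$ is. Suppose the first two observations share a mean and each other observation has a free mean, so that $\Omega=1/2$. Let $X+g(Y)$ be at least as good as $X$ for all exchangeable laws. The law $\varepsilon=0$ forces $g=0$ on the space of possible mean vectors.

Let $e_j$ be the coordinate vectors, and take $\varepsilon=\alpha e_J$ with $J$ uniform. Write $\beta=\mu\mathbf 1+\theta$ and $y_j=\beta+\alpha e_j$. Only $J=1,2$ contribute to the difference of risks, and $He_1=He_2$, so
$$\sum_{j=1}^2\big\{2\alpha(He_1)'g(y_j)+\|g(y_j)\|^2\big\}\le0 .$$
Replacing $(\beta,\alpha)$ by $(\beta+\alpha e_1+\alpha e_2,-\alpha)$ interchanges $y_1$ and $y_2$ and reverses the sign of the linear term. Adding the two inequalities gives $g(y_1)=0$. Every vector has the form $y_1$, so $X$ is admissible in this design.

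The improvements extend to any loss $(\delta-\theta)'L(\delta-\theta)$ with $L$ positive definite on $V$, by a familiar device (compare Berger [3]). Scale $L$ so that $L\ge I$, and replace an estimator $X-g$ by $X-L^{-1}g$. The new difference of losses is $-2U'g+g'L^{-1}g$, which is at most the old one. In particular, the results apply to squared error in the slope coefficients themselves.

## 5. Recovery of the full gain in unbalanced designs

The gains in section 4 have $N\sigma^2$ in the denominator where (8) has $d\sigma^2$. The obstacle is that, with unequal leverages, $r^2$ need not be near $ds^2$. Most of its mean may come from rare arrangements which put an outlier at a point of comparatively high leverage, and on these arrangements $\|X\|^2$ says little about $t^2$. We therefore estimate $t^2$ three times from disjoint parts of the data and take the median, a device that goes back to Nemirovsky and Yudin [10].

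We use the following result [9, corollary 1.5]. *If vectors $f_i$ satisfy $\sum f_if_i'=I$ and $\|f_i\|^2\le h$, then for each positive integer $k$ the indices can be divided into $k$ sets, on each of which $\|\sum f_if_i'\|\le(k^{-1/2}+h^{1/2})^2$ in operator norm.*

Suppose all $h_i\le1/100$. Let the columns of $F$ be an orthonormal basis for the span of $V$ and $\mathbf 1$, so that its rows have squared lengths $h_i$. Apply the quoted result to these rows with $k=3$. We obtain sets $J_1,J_2,J_3$, with coordinate projections $\Pi_j$, such that $\Gamma_j=F'\Pi_jF\le0.46I$. Since the $\Gamma_j$ sum to $I$,
$$\Gamma_j\ge0.08I. \tag{26}$$
Any partition satisfying (26) will serve. As $\mathbf 1$ is in the column space of $F$, (26) implies $|J_j|\ge0.08N$.

The least squares estimator of $\theta$ from the $j$th part is $L_jY$, and the residual projection of that part is $P_j$, where
$$L_j=HF\Gamma_j^{-1}F'\Pi_j,\qquad P_j=\Pi_j-\Pi_jF\Gamma_j^{-1}F'\Pi_j .$$
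By (26), $L_jL_j'\le12.5H$, and $(P_j)_{ii}\ge7/8$ for $i\in J_j$.

Consider the symmetric matrix with entries $(P_j)_{ik}^2$ for $i,k\in J_j$. If $x=(P_j)_{ii}$, its $i$th row has diagonal entry $x^2$ and off-diagonal sum $x-x^2$. Its eigenvalues therefore exceed $1/2$. As in Rao [11], we can thus solve for a diagonal matrix $\Lambda_j$, supported on $J_j$, such that
$$B_j=L_j'L_j-P_j\Lambda_jP_j$$
has zero diagonal. The Frobenius norm of $\Lambda_j$ is at most twice that of $L_j'L_j$. Hence $\operatorname{tr}B_j^2\le Cd$, where from now on $C$ denotes an absolute constant that may change from line to line. Also $B_j$ is supported on $J_j\times J_j$, and $B_j\mathbf 1=0$.

With $A$ as in (18), define
$$W=\max\big\{0,\ \operatorname{median}_{j}\,Y'B_jY\big\},\qquad b=\frac{3d}N\,Y'AY,\qquad\delta_4=\Big(1-\frac b{b+W}\Big)X .$$

THEOREM 5.1. *There is an absolute constant $C_0$ with the following property. For every design with $d>C_0^2$ and all leverages at most $1/100$, for all $\theta$, and for every exchangeable error law with $0<\sigma^2<\infty$,*
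$$R(\delta_4)\le d\sigma^2-\Big(1-\frac{C_0}{\sqrt d}\Big)\frac{d^2\sigma^4}{\|\theta\|^2+d\sigma^2}. \tag{27}$$

PROOF. Work in the permutation model with $s=1$. Put
$$\rho=t^2+d,\qquad\eta=b-d,\qquad Z=W-t^2,\qquad\omega=\eta+Z ,$$
so that $b+W=\rho+\omega$. By (7) and $\operatorname{tr}A^2\le N/3$,
$$0\le b\le3d,\qquad Ebz=0,\qquad E\eta^2\le Cd^2/N. \tag{28}$$

Let $\mathcal F$ record which members of the population fall in each of the three parts. Write $\varepsilon=\varepsilon^0+\varepsilon^1+\varepsilon^2+\varepsilon^3$, where $\varepsilon^0$ is the vector of part means and $\varepsilon^j$ is the centered error on $J_j$. Given $\mathcal F$, the vector $\varepsilon^0$ is fixed, and the other three follow independent permutation models with
$$s_j^2\le M/(|J_j|-1)\le C .$$
The variable
$$Z_j=Y'B_jY-t^2=2\theta'L_j\varepsilon^j+(\varepsilon^j)'B_j\varepsilon^j$$
depends only on $\varepsilon^j$. Since $B_j$ has zero diagonal, lemma 2.1 applied within $J_j$ gives
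$$E(Z_j^2\mid\mathcal F)\le C(t^2+d)=C\rho. \tag{29}$$

The median of three numbers lies between any two of them, and taking the positive part does not increase the distance to $t^2$. Hence $Z^2\le Z_k^2+Z_l^2$ for every pair $k\ne l$, and $EZ^2\le C\rho$. For each $j=0,1,2,3$ there is a pair $Z_k,Z_l$ conditionally independent of $\varepsilon^j$. Moreover,
$$r^2\le4\sum_{j=0}^3\|H\varepsilon^j\|^2,\qquad\sum_{j=0}^3E\|H\varepsilon^j\|^2=Er^2=d ,$$
since the cross terms have mean zero. It follows from (29) that $Er^2Z^2\le Cd\rho$. Combining this with (28) and $r^2+d\le2N$, we obtain
$$E\omega^2\le C\rho,\qquad E(r^2+d)\eta^2\le Cd^2,\qquad E(r^2+d)\omega^2\le Cd\rho. \tag{30}$$

Let $\mathcal B$ be the event $\omega<-\rho/2$. On it, either $\eta<-\rho/4$ or at least two of the $Z_j$ are below $-\rho/4$. Chebyshev's inequality and conditional independence give
$$\Pr(\mathcal B)\le\frac{Cd}{\rho^2}+3\Big(\frac C\rho\Big)^2\le\frac{Cd}{\rho^2}. \tag{31}$$

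Write $\phi=b/(b+W)$ and $\phi_0=d/\rho$. We compare $\Delta=-2\phi(z+r^2)+\phi^2\|X\|^2$ with
$$\Delta_0=-2bz/\rho-2\phi_0r^2+\phi_0^2\|X\|^2 ,$$
whose expectation is exactly $-d^2/\rho$. Put $\zeta=|\eta|/\rho+6d|\omega|/\rho^2$. We claim that
$$\Delta-\Delta_0\le t^21_{\mathcal B}+\frac{12d|\omega z|}{\rho^2}+16\zeta(r^2+d). \tag{32}$$

Off $\mathcal B$ we have $\phi\le6d/\rho$ and $\phi-b/\rho=-\phi\omega/\rho$. Thus $|\phi-b/\rho|\le6d|\omega|/\rho^2$ and $|\phi-\phi_0|\le\zeta$. Also
$$(\phi+\phi_0)\|X\|^2\le\frac{14d}\rho(t^2+r^2)\le14(d+r^2),$$
and (32) follows.

On $\mathcal B$, convexity applied to $\delta_4-\theta=(1-\phi)U-\phi\theta$ gives $\Delta\le t^2$. Furthermore $-\Delta_0\le6d|z|/\rho+2dr^2/\rho$. Since $2|\omega|/\rho>1$ on $\mathcal B$, (32) holds there too.

By (30) and the Schwarz inequality,
$$E|\omega z|\le C\rho,\qquad E(r^2+d)|\eta|\le Cd^{3/2},\qquad E(r^2+d)|\omega|\le Cd\sqrt\rho .$$
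Insert these and (31) in (32), and use $\rho\ge d$. The result is
$$E\Delta\le-\frac{d^2-C_0d^{3/2}}\rho$$
for an absolute constant $C_0$. When $d>C_0^2$, the reduction of section 2 gives (27). ∎

## 6. Some questions left open

(i) What is the least dimension in which $\delta_1$ dominates least squares for all exchangeable errors in the designs of theorem 3.1? We have shown that $3$ is too small and that every $d\ge51$ suffices.

(ii) For exactly which designs is least squares admissible under exchangeability? Theorems 4.1 and 4.2 do not decide this when $\Omega<7$ and some leverage exceeds $1/2$.

(iii) Does a bound like (27) hold whenever the leverages are at most $1/2$? We have not evaluated $C_0$, and the partition is obtained from an existence theorem, although (26) is easily checked for any proposed partition.

(iv) Can one exhibit an estimator that dominates least squares and is itself admissible over the class of all exchangeable laws? No such claim is made for the estimators given here.
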